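# When Is Agnostic Learning as Easy as Realizable Learning? Error Exponents for Every Class of Ground Truths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that the excess risk of a learner exceeds $\delta$ has an error exponent of order $\delta$ in realizable PAC learning, and of order $\delta^2$ in worst-case agnostic learning. Hendel and Feder showed that some agnostic problems behave like realizable ones. We determine exactly when this happens uniformly over all feature distributions. The labels come from a function in a class $G$, the learner competes with a class $F$, and both classes are arbitrary. One combinatorial quantity, the block dimension $s$ of the pair, decides the answer. If $s=0$, the realizable exponent $-\ln(1-\delta)$ is achievable, and the sample complexity has the optimal realizable form, with no extra logarithm. If $1\le s<\infty$, the exponent is of order $\delta^2$, and for all small $\delta$ the sample complexity at error probability $\eta$ is $(s+\ln(1/\eta))/\delta^2$ up to universal constants. If $s=\infty$, learning is impossible. This closes the gap between $1/\delta$ and $1/\delta^2$ in comparative learning for every pair of classes. It also answers a question of Ben-David, Hanneke, Mansouri and Shaeiri on deterministic labels.

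## I. Introduction

PAC theory [1] offers two very different guarantees for binary classification. If the ground truth belongs to the hypothesis class, the number of samples needed for excess risk $\delta$ grows like $1/\delta$. If nothing is assumed, it grows like $1/\delta^2$.

Hendel and Feder [2] examined this difference through the error exponent. They studied Empirical Risk Minimization (ERM) under a fixed distribution, with a deterministic ground truth outside the class. Under a stability assumption, they found that the realizable exponent bound still holds for small $\delta$. They asked for explicit conditions on hypothesis classes under which their result applies.

In this paper we give a necessary and sufficient condition for realizable behavior, for the best learner and uniformly over feature distributions. Knowledge about the ground truth is described by a class $G$ that contains it, and performance is measured against a class $F$. Taking $G=F$ gives realizable learning. Taking all functions for $G$ gives agnostic learning with deterministic labels.

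We show that there is only one cause of the slow rate: $G$ can imitate label noise on arbitrarily large sets where two hypotheses disagree. If it cannot, the problem has the realizable rate and exponent, however badly $F$ fits the labels. If it can, the number of independent blocks on which it can do so is the coefficient of $1/\delta^2$, up to universal constants. This number may be far smaller than the VC dimension.

### A. Related Work

The optimal sample complexity is known in the realizable case [3], in the agnostic case [4], and at each value of the optimal risk [5]. Rates with distribution-dependent constants are classified in [6], [7].

Ben-David and Urner [8] studied unrestricted deterministic labels. They showed that the rate is $1/\delta$, up to logarithms, if $F$ has finite Hamming diameter $K$, and $1/\delta^2$ otherwise. Bousquet and Zhivotovskiy [9] connected this to classification with abstention. Ben-David, Hanneke, Mansouri and Shaeiri [10] obtained $\tilde O(K^{1/3}\mathrm{VC}(F)^{2/3}/\delta)$ for finite diameter. For infinite diameter, they placed the coefficient of $1/\delta^2$ between two dimensions, SET-VC and PERT-VC, up to logarithms. They asked whether these bounds match.

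The model with two classes is due to Hu and Peale [11], who call it comparative learning. They characterized learnability by the mutual VC dimension, with a lower bound in $1/\delta$ and an upper bound in $1/\delta^2$. Zou's theorem on partial concept classes [12] removes the logarithms from that upper bound. Ashkezari and Urner [13] gave conditions for each of the two rates, for proper and improper learners. To our knowledge, the rate of an arbitrary pair had not been determined.

Our proofs build on the one-inclusion graph [14] and its agnostic versions [15], [16], on the martingale conversion of leave-one-out bounds [17], and on compression by majority votes [18], [19]. Rounding an averaged predictor at a validated threshold appears in [5], [12]. VC dimensions restricted to subsets of the domain are combined with one-inclusion graphs in [20], for multi-group learning.

## II. Problem Formulation

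Let $G$ and $F$ be nonempty classes of functions from $X$ to $\{0,1\}$. The training data are $n$ pairs $(x_i,g(x_i))$, where $g\in G$ and the $x_i$ are i.i.d. from $\mu$. Both $g$ and $\mu$ are unknown. The risk of $h:X\to[0,1]$ is
$$R_g(h)=\int|h-g|\,d\mu .$$
A learner knows $G$ and $F$ and may use random bits. It returns a binary classifier $\hat h$, which need not belong to $F$. As is customary, all maps are assumed measurable. This is automatic when $X$ is countable. The letters $c,C$ denote positive universal constants.

### A. PAC Learning

The optimal PAC error probability and its exponent are
$$\eta^*(n,\delta)=\inf_{\hat h}\ \sup_{g\in G,\ \mu}\ \Pr\Big(R_g(\hat h)>\inf_{f\in F}R_g(f)+\delta\Big),$$
$$E(\delta)=\liminf_{n\to\infty}-\frac1n\ln\eta^*(n,\delta).$$
The sample complexity $n^*(\delta,\eta)$ is the least $n$ with $\eta^*(n,\delta)\le\eta$.

The event above is an increasing union of events $\{R_g(\hat h)>R_g(f_i)+\delta\}$ with $f_i\in F$. For upper bounds it therefore suffices to compare $\hat h$ with one arbitrary fixed $f\in F$.

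### B. VC Theory

A class *shatters* a finite set if it realizes every labeling of that set. We write $\mathrm{VC}(G|_Z)$ for the largest size of a subset of $Z$ shattered by $G$. The *mutual VC dimension* $d$ is the largest size of a set shattered by both $G$ and $F$. For $d\ge2$ and small $\delta,\eta$, the results of [11], [12] give
$$c\,\frac{d+\ln(1/\eta)}{\delta}\le n^*(\delta,\eta)\le C\,\frac{d+\ln(1/\eta)}{\delta^2}.\tag{1}$$

We use two groups of standard facts.

First, a set $Y\subseteq\{0,1\}^n$ shatters at least $|Y|$ sets of coordinates. This is Pajor's form of Sauer's lemma [21]. Also, $\sum_{i\le an}\binom ni\le2^{\mathrm{ent}(a)n}$ for $a\le1/2$, where $\mathrm{ent}$ is the binary entropy.

Second, for a finite $V\subset\mathbb R^n$ let $w(V)=\mathbb E\max_{v\in V}\langle\sigma,v\rangle$, with $\sigma$ uniform on $\{\pm1\}^n$. This width is translation invariant and additive over Minkowski sums. It does not increase when vectors or coordinates are deleted. It satisfies [22], [23]
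$$w(V)\le\max_{v\in V}\|v\|_2\sqrt{2\ln|V|},\tag{2}$$
$$w(V)\le C\sqrt{n\,\mathrm{VC}(V)}\qquad\text{for }V\subseteq\{0,1\}^n.\tag{3}$$

## III. Preliminaries

We illustrate the definitions on one family of problems. Let $X=\mathbb R$, and let $G_{\rm sep}$ contain the piecewise constant functions whose transition points are at least $1$ apart. A *$b$-boundary function*, as in [2], starts at $0$ and has at most $b$ transitions. Let $F_{b,q}$ contain the $b$-boundary functions with their values flipped on a union of at most $q$ intervals, each of length at most $1$.

**Definition 1 (disagreement dimension).**
$$k=\sup_{f,f'\in F}\mathrm{VC}\big(G|_{\{f\ne f'\}}\big).$$

Thus $k$ measures the complexity of the ground truth only where two hypotheses disagree. The class $G_{\rm sep}$ has infinite VC dimension, but it shatters at most three points of a unit interval. Hence $k\le6q$ for the pair $(G_{\rm sep},F_{0,q})$.

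**Definition 2 (block dimension).** Disjoint finite sets $B_1,\dots,B_b\subseteq X$ form a *block system* if:

1. $G$ shatters $B_1\cup\dots\cup B_b$.
2. For every $\sigma\in\{0,1\}^b$, some $f_\sigma\in F$ equals $\sigma_j$ on all of $B_j$, for every $j$.

The *block dimension* $s$ is the supremum of the integers $b\ge0$ such that, for every $K$, there is a block system of $b$ sets of size $K$.

Informally, $G$ can imitate a biased coin on each block, and $F$ can bet on each of these coins separately. When $G$ contains all functions, $s$ is the dimension SET-VC of [8], [10].

The three dimensions are related by
$$s\le d\le k,\qquad s=0\iff k<\infty,\qquad s=\infty\iff d=\infty.\tag{4}$$
Indeed, choosing one point from each block gives a set shattered by both classes. On any such set, two hypotheses disagree everywhere. Next, if $f$ and $f'$ disagree on a set, then the pair $(f,f')$ is constant on at least half of it. So $k=\infty$ is equivalent to the existence of arbitrarily large single blocks. Finally, a set of size $bK$ shattered by both classes splits into a block system.

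For the pair $(G_{\rm sep},F_{b,q})$ we have $d\ge q$ and $s=b$. Placing $b$ blocks of widely spaced points from left to right shows that $s\ge b$. Conversely, suppose there were $b+1$ blocks of size greater than $3q\,2^{b+1}$. Each block would contain a point at which no $f_\sigma$ is flipped. The $b$-boundary functions would then shatter $b+1$ points, which is impossible.

**Definition 3 (non-degenerate pair).** The pair $(G,F)$ is *non-degenerate* if there are points $x_0,x_1$ and two labelings of them that agree at $x_0$, differ at $x_1$, and are each realized by both classes.

Every pair with $d\ge2$ is non-degenerate.

## IV. Theoretical Results

Our main result covers every pair of classes.

**Theorem 1.** Let $(G,F)$ have block dimension $s$.

1. If $s=0$, then $k<\infty$, and for all $\delta,\eta\in(0,1)$,
$$n^*(\delta,\eta)\le6\left\lceil\frac{8k+67\ln(7/\eta)}{\delta}\right\rceil,\qquad E(\delta)\ge-\ln(1-\delta).$$
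If the pair is non-degenerate, then $E(\delta)=-\ln(1-\delta)$.

2. If $1\le s<\infty$, then $c\delta^2\le E(\delta)\le-\ln(1-4\delta^2)$ for all $\delta\in(0,1/2)$. Moreover, there is $\delta_0=\delta_0(G,F)>0$ such that for all $\delta\le\delta_0$ and $\eta\le1/16$,
$$c\,\frac{s+\ln(1/\eta)}{\delta^2}\le n^*(\delta,\eta)\le C\,\frac{s+\ln(1/\eta)}{\delta^2}.$$

3. If $s=\infty$, then $\eta^*(n,\delta)\ge1/15$ for all $n$ and all $\delta\le1/64$.

The upper bounds are proved in Appendices A–D, and the lower bounds in Appendix E. By (4), the impossibility of learning in part 3 is already known from [11]. We include it to complete the classification.

No pair has a rate strictly between the two sides of (1). When $G=F$ we have $k=\mathrm{VC}(F)$, so part 1 contains the optimal realizable bound of [3]. Part 2 shows that the coefficient $d$ on the right of (1) should be replaced by $s$.

The sample bound in part 1 follows from a stronger statement, whose learner needs to know only one hypothesis.

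**Theorem 2.** For every class $G$ and every classifier $f_0$ there is a learner with the following property. For all $g\in G$, all $\mu$, all $n\ge6$, all $\eta\in(0,1)$ and each classifier $f$, with probability at least $1-\eta$,
$$R_g(\hat h)\le R_g(f)+\frac{8\,\mathrm{VC}(G|_{\{f\ne f_0\}})+67\ln(7/\eta)}{\lfloor n/6\rfloor}.$$

The proof is in Appendix B. The next statement is Theorem 1 for the class $G$ of all functions, which is the label model of [2], [8], [10].

**Corollary 3.** Let $F$ have finite VC dimension and infinite Hamming diameter. For all small enough $\delta$ and all $\eta\le1/16$, agnostic learning of $F$ with deterministic labels has sample complexity
$$\Theta\!\left(\frac{\text{SET-VC}(F)+\ln(1/\eta)}{\delta^2}\right),$$
with universal constants.

So the lower of the two dimensions in [10] is always the correct one. Section V shows that the upper one can be arbitrarily larger.

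### A. Derivation of the Upper Bounds

We outline the two arguments here.

*The case $s=0$.* The classical one-inclusion predictor makes at most $\mathrm{VC}(G)$ leave-one-out mistakes. We show that $\mathrm{VC}(G)$ can be replaced by the VC dimension of $G$ on the sample points that $f_0$ misclassifies. This gives expected excess risk at most $k/(n+1)$.

The usual passage to high probability would add a term of order $n^{-1/2}$, because the optimal risk need not be small. We avoid it by learning corrections to $f_0$ in two rounds. The first round loses at most half of the mass that it leaves uncorrected, and the second round regains that half. A separate compression argument gives the exact exponent.

*The case $1\le s<\infty$.* We approximate the relevant hypotheses by a bounded number of them. These divide the sample into a bounded number of regions. The key step shows that, for each ground truth, the regions that are hard to predict contain large sets that $G$ shatters *jointly*. On those regions the approximating hypotheses have VC dimension at most $s$. The remaining regions, and the approximation itself, cost an arbitrarily small multiple of $n^{-1/2}$.

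## V. Examples

*The example of [2].* Let $F$ be the thresholds on $[0,1]$, let $G$ be the indicators of intervals, and let $\delta=0.1$. For one interval under the uniform distribution, [2] obtains the exponent bound $0.025$ for ERM. Their computation also shows that the exponent of ERM is at most about $0.0551$. Here $k\le2$, and the optimal exponent is $-\ln0.9\approx0.105$, uniformly over all intervals and distributions.

*The running example.* For $(G_{\rm sep},F_{0,q})$ with $q\ge1$, the ground truth class is not learnable and the hypothesis class has infinite diameter. Still, $n^*=O((q+\ln(1/\eta))/\delta)$. For $b\ge1$ and small $\delta$, we get $n^*=\Theta((b+\ln(1/\eta))/\delta^2)$. The leading term does not depend on $q$, although $d\ge q$.

*Neural networks.* Let $F$ be a thresholded network on $\mathbb R^p$ with continuous activations and a free output bias. Let $G$ shatter every finite set. A small change of the bias makes all signs on a shattered set strict, so each shattered point can be enlarged to a block. Hence $s=\mathrm{VC}(F)$. For such networks, a realizable exponent requires an assumption on the ground truth or on the distribution.

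*SET-VC and PERT-VC.* In [10], PERT-VC$(F)$ is the least VC dimension of a class $F'$ such that, for some finite $K$, every $f\in F$ differs from a member of $F'$ on at most $K$ points.

Fix $D\ge1$. Let $X$ be the disjoint union of the planes $\mathbb F_p^2$ over primes $p\ge D$. Let $F$ contain the indicators of graphs of polynomials of degree less than $D$ in a single plane. The graphs are arbitrarily large, and two of them share fewer than $D$ points. Hence SET-VC$(F)=1$ and $\mathrm{VC}(F)\le D$.

For large $p$, the $p^D$ graphs in $\mathbb F_p^2$ are more than $2K$ apart. So $F'$ has at least $p^D$ patterns on $p^2$ points, and Sauer's lemma gives $p^D\le(p^2+1)^{\mathrm{VC}(F')}$. Letting $p\to\infty$ yields PERT-VC$(F)\ge D/2$.

## VI. Conclusions and Future Research

The block dimension determines whether an agnostic problem has the realizable exponent. When it does not, the same dimension gives the leading term of the sample complexity up to universal constants.

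Some questions remain. The linear dependence on $k$ in the fast case is optimal over all pairs, but individual pairs can do better [10]. Our proof gives a very small $\delta_0$, and the behavior above it is not determined here. Our learners are also not computationally efficient.

## Appendix A. A Local One-Inclusion Bound

In Appendices A–C we add a fixed classifier $f_0$ modulo 2 to all functions and labels. This preserves risks and shattering, and makes $f_0=0$. We identify a binary function with the set on which it equals $1$.

An *edge* of $U\subseteq\{0,1\}^n$ is a pair of members that differ in exactly one coordinate. Let $e(U)$ be the number of edges.

**Lemma 1.** Each edge of $U$ can be charged to one of its endpoints so that every $u\in U$ is charged at most $\mathrm{VC}(U|_{\{i:u_i=1\}})$ times.

*Proof.* Call $\rho:Y\to\mathbb Z_{\ge0}$ a *grading* of $Y\subseteq\{0,1\}^n$ if, for every $j\ge0$, the set $\{\rho\le j\}$ shatters no $j+1$ coordinates. We first show that every grading satisfies
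$$e(Y)\le\sum_{u\in Y}\rho(u).\tag{5}$$

We use induction on $n$. The case $n=0$ is trivial. Let $Y'$ be the projection of $Y$ on the first $n-1$ coordinates. Let $Y''\subseteq Y'$ contain the vectors that have both extensions in $Y$. Define
$$\rho'(v)=\min\{\rho(va):va\in Y\}\quad\text{on }Y',$$
$$\rho''(v)=\max\{\rho(v0),\rho(v1)\}-1\quad\text{on }Y''.$$
The set $\{\rho'\le j\}$ is the projection of $\{\rho\le j\}$, so $\rho'$ is a grading. We have $\rho''\ge0$, since $\{\rho\le0\}$ has at most one member. Also $\{\rho''\le j\}\times\{0,1\}\subseteq\{\rho\le j+1\}$, so $\rho''$ is a grading.

Exactly $|Y''|$ edges use the last coordinate. The other edges project to edges of $Y'$, and an edge obtained twice is an edge of $Y''$. Therefore
$$e(Y)\le e(Y')+e(Y'')+|Y''|\le\sum_{Y'}\rho'+\sum_{Y''}(\rho''+1)=\sum_Y\rho .$$

Now put $\rho(u)=\mathrm{VC}(U|_{\{i:u_i=1\}})$. If $\{\rho\le j\}$ shatters $T$, then one of its members $u$ equals $1$ on $T$, so $|T|\le\rho(u)\le j$. Thus $\rho$ is a grading of every subset of $U$. Inequality (5) is then Hall's condition for matching the edges to their endpoints, with $\rho(u)$ copies of each $u$. ∎

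Fix such a charging of $G|_P$ for each finite $P\subseteq X$. We define a predictor, denoted OI, as follows. Given training examples and a test point, let $P$ be the set of all these points. One or two members of $G|_P$ are consistent with the training labels. If there is one, OI follows it. If there are two, they form an edge, and OI follows the endpoint that is not charged.

OI ignores the order of the examples, and it errs only on edges charged to the ground truth. Hence, for any finite sample labeled by $g\in G$ and any $Z\subseteq X$,
$$\#\{i:\text{OI trained without example }i\text{ errs on }x_i\}\le\mathrm{VC}(G|_Z)+\#\{i:x_i\in g\setminus Z\}.\tag{6}$$

## Appendix B. Proof of Theorem 2

Let $Z=\{f=1\}$, $\kappa=\mathrm{VC}(G|_Z)$, $m=\lfloor n/6\rfloor$ and $L=\ln(7/\eta)$. We may assume that $\kappa<\infty$ and $67L<m$, since otherwise the claim is trivial. Let $\mu_+$ and $\mu_-$ be the restrictions of $\mu$ to $g$ and to its complement. For $\phi:X\to[0,1]$ put
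$$\Gamma(\phi)=\int\phi\,d\mu_+-4\int\phi\,d\mu_-,\qquad\text{and let}\quad\varepsilon=\frac{4\kappa+32L}{m}.$$

**Lemma 2.** Given $\omega:X\to[0,1]$ and $2m$ examples, one can construct a finitely valued $h:X\to[0,1]$, without knowing $Z$ or $L$, such that with probability at least $1-2e^{-L}$,
$$\Gamma(\omega h)\ge\frac12\int_Z\omega(1+h)\,d\mu_+-\varepsilon .$$

*Proof.* Add a dummy point to $X$, on which all functions are $0$. Keep each negative example with probability $\omega(x)$ and each positive example with probability $\omega(x)/8$. Replace the other examples by the dummy point. The resulting sample is i.i.d.

For $m\le t<2m$, let $h_t$ be OI trained on the first $t$ of these examples. Let $h$ be the average of the $h_t$.

We compare $h_t$ with the classifier $g\cap Z$ on example $t+1$. Set $\xi_t=1$ if only $h_t$ errs, $\xi_t=-1$ if only $g\cap Z$ errs, and $\xi_t=0$ otherwise. Given the first $t$ examples, the probabilities of $\xi_t=1$ and $\xi_t=-1$ are
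$$a_t=\frac18\int_Z\omega(1-h_t)\,d\mu_++\int\omega h_t\,d\mu_-,\qquad b_t=\frac18\int_{Z^c}\omega h_t\,d\mu_+ .$$

Let $\Lambda_t=1+\xi_t/3$. Condition on the multiset of the first $t+1$ examples and on all later examples. This fixes $\Lambda_{t'}$ for all $t'>t$. By (6) and exchangeability, the conditional mean of $\xi_t$ is at most $\kappa/(t+1)$. Removing the factors one at a time, starting at $t=m$, gives
$$\mathbb E\prod_t\Lambda_t\le\exp\Big(\frac\kappa3\sum_t\frac1{t+1}\Big)\le e^{\kappa/4}.$$

Given the first $t$ examples, the mean of $1/\Lambda_t$ is $1-a_t/4+b_t/2$. Hence
$$\mathbb E\Big[\prod_t\Lambda_t^{-1}e^{a_t/4-b_t/2}\Big]\le1 .$$

Apply Markov's inequality to both products and multiply the two bounds. With probability at least $1-2e^{-L}$, we get $\sum_t(a_t/4-b_t/2)\le\kappa/4+2L$. After multiplication by $16/m$, this reads
$$\frac12\int_Z\omega(1-h)\,d\mu_++4\int\omega h\,d\mu_--\int_{Z^c}\omega h\,d\mu_+\le\varepsilon .$$
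Rearranging proves the lemma. ∎

**Two rounds.** Apply Lemma 2 with $\omega=1$ to obtain $h'$. Apply it again, on fresh examples, with $\omega=1-h'$ to obtain $h''$. The function $h=h'+(1-h')h''$ takes values in $[0,1]$. With probability at least $1-4e^{-L}$,
$$\Gamma(h)\ge\frac12\int_Z(1+h')\,d\mu_++\frac12\int_Z(1-h')\,d\mu_+-2\varepsilon=\mu_+(Z)-2\varepsilon.\tag{7}$$

**Rounding.** The sets $\{h>\theta\}$, for $\theta\in[0,1)$, form a finite chain. Their indicators average to $h$, so one of them, $S^*$, has $\Gamma(S^*)\ge\Gamma(h)$.

Take a Poisson number of fresh examples, with mean $m$. The remaining $2m$ examples suffice except with probability $(e/4)^m\le e^{-L}$. Let $N_+(D)$ and $N_-(D)$ count the positive and negative examples in a set $D$. The learner outputs a set $\hat h$ in the chain that maximizes $N_+-2N_-$.

Counts in disjoint sets are independent Poisson variables. So, as $D=S\setminus S^*$ grows along the chain,
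$$(3/2)^{N_+(D)-2N_-(D)}\exp\!\big(m[\tfrac59\mu_-(D)-\tfrac12\mu_+(D)]\big)$$
is a nonnegative martingale of mean one. As $D=S^*\setminus S$ grows, the same is true of
$$(3/2)^{2N_-(D)-N_+(D)}\exp\!\big(m[\tfrac13\mu_+(D)-\tfrac54\mu_-(D)]\big).$$
By the maximal inequality, both stay below $e^L$ with probability at least $1-2e^{-L}$. On this event there are two cases.

- If $\hat h\supseteq S^*$, then $D=\hat h\setminus S^*$ has $N_+(D)\ge2N_-(D)$. Hence $\mu_-(D)-\mu_+(D)\le2L/m$.
- If $\hat h\subseteq S^*$, then $D=S^*\setminus\hat h$ has $N_+(D)\le2N_-(D)$. Hence $\Gamma(D)\le3L/m$.

In both cases $\mu_+(\hat h)-\mu_-(\hat h)\ge\Gamma(S^*)-3L/m$. Together with (7), this gives, with probability at least $1-7e^{-L}=1-\eta$,
$$R_g(\hat h)=\mu(g)-\mu_+(\hat h)+\mu_-(\hat h)\le\mu(g\setminus Z)+\frac{8\kappa+67L}{m}.$$
Since $\mu(g\setminus Z)\le R_g(f)$, Theorem 2 follows. ∎

If $f_0\in F$, then $\kappa\le k$ for every $f\in F$. This proves the sample bound in part 1 of Theorem 1.

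## Appendix C. The Exponent When $s=0$

Take $f_0\in F$, and replace $k$ by $1$ if it is $0$. Let $j=\lceil\sqrt n\rceil$.

Choose $f_1,\dots,f_j\in F$ greedily, so that each covers as many previously uncovered positive examples as possible. The gains are nonincreasing and sum to at most $n$. So every $f\in F$ contains at most $\sqrt n$ positive examples outside $Z=f_1\cup\dots\cup f_j$. Also $\mathrm{VC}(G|_Z)\le jk$.

Let $S'$ consist of the examples that are negative or lie in $Z$, and let $t=3jk$. By (6), for every distribution on $S'$, OI trained on $t$ draws has expected error at most $1/3$. By the minimax theorem, there is a distribution on $t$-tuples from $S'$ under which every point of $S'$ is misclassified with probability at most $1/3$.

Draw $q=\lceil18\ln(2n)\rceil$ such tuples independently. By Hoeffding's inequality and a union bound, the majority of the $q$ predictors is correct on all of $S'$ with positive probability. The learner outputs such a majority $\hat h$. If $S'$ is empty, it uses arbitrary tuples from the sample. In either case $\hat h$ is a fixed function of $\ell=tq=O(k\sqrt n\ln n)$ indexed examples.

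Fix $f\in F$ and let $D=\{x:f(x)=g(x)\ne\hat h(x)\}$. In the terminology of [2], this is the dominating region of $f$ on $\hat h$. An example in $D$ lies outside $S'$, so it is a positive example in $f\setminus Z$. There are at most $\sqrt n$ of these. On the other hand, $R_g(\hat h)>R_g(f)+\delta$ implies $\mu(D)>\delta$.

Fix a sequence of $\ell$ indices and condition on those examples. The majority they define, and its set $D$, are then fixed. If $\mu(D)>\delta$, the probability that at most $\sqrt n$ of the other examples fall in $D$ is at most $n^{\sqrt n}(1-\delta)^{n-\ell-\sqrt n}$. A union bound over the $n^\ell$ sequences gives
$$\eta^*(n,\delta)\le(1-\delta)^n\Big(\frac n{1-\delta}\Big)^{\ell+\sqrt n}=(1-\delta)^ne^{o(n)}.$$
Hence $E(\delta)\ge-\ln(1-\delta)$. ∎

## Appendix D. The Upper Bound When $1\le s<\infty$

By (4) we have $1\le d<\infty$. Fix $K$ such that no block system has $s+1$ sets of size $K$.

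Fix points $x_1,\dots,x_n$, with repetitions allowed. Let $U,V\subseteq\{0,1\}^n$ be the label vectors of $G$ and $F$ on these points. Norms and distances are in $\ell_1$, and a subscript $A$ restricts them to the coordinates in $A$.

A *rule* is a map $p:\{0,1\}^n\to[0,1]^n$ such that $p_i(u)$ does not depend on $u_i$. Its *loss* at $u$ is $\|p(u)-u\|$. An *$A$-fiber* of $Y\subseteq\{0,1\}^n$ is a nonempty set consisting of all members of $Y$ that have given values outside $A$.

### A. Three ways to build rules

Part 1 of the next lemma is known [16], [12]. We recall the construction of [12].

**Lemma 3.**

1. For every finite nonempty $W\subset[0,1]^n$, some rule has loss $\mathrm{dist}(u,W)+w(W)$ at every $u$.
2. If all $A$-fibers of $Y$ have at most $2^t$ members, then some rule has $\|p(u)-u\|_A\le t$ for all $u\in Y$.
3. Let nonempty sets $Y_1,\dots,Y_Q$ cover $U$, and let $\tau>0$. Suppose that for each $q$, a rule $p^q$ has loss at most $b(u)$ at every $u\in U$ with $\mathrm{dist}(u,Y_q)\le\tau$. Then some rule has loss at most $b(u)+2Qn/\tau$ on all of $U$.

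*Proof.* (1) The function $\psi=\mathrm{dist}(\cdot,W)$ is 1-Lipschitz, and its mean over the cube is $n/2-w(W)$. Let $u^\theta$ be $u$ with each bit flipped independently with probability $\theta$. Let $u^\theta_{i\to a}$ be $u^\theta$ with bit $i$ set to $a$. Define the rule
$$p_i(u)=\frac12+\int_0^{1/2}\mathbb E\big[\psi(u^\theta_{i\to0})-\psi(u^\theta_{i\to1})\big]\,d\theta\ \in[0,1].$$
Summing $|p_i(u)-u_i|$ over $i$ gives
$$\|p(u)-u\|=\frac n2-\int_0^{1/2}\frac{d}{d\theta}\mathbb E\psi(u^\theta)\,d\theta=\psi(u)+w(W).$$

(2) Every fiber has VC dimension at most $t$. When a coordinate in $A$ is predicted, the fiber is known. Apply Lemma 1 within each fiber.

(3) Let $\phi_q(u)=\max\{0,1-\mathrm{dist}(u,Y_q)/\tau\}$. Define $\phi_{q,i}(u)$ in the same way, ignoring coordinate $i$ in the distance. Then $0\le\phi_{q,i}-\phi_q\le1/\tau$, and $\sum_q\phi_q\ge1$ on $U$.

Normalize both families to sum to one over $q$, and call the results $\bar\phi_q$ and $\bar\phi_{q,i}$. On $U$ we have $\sum_q|\bar\phi_{q,i}-\bar\phi_q|\le2Q/\tau$. Put $p_i=\sum_q\bar\phi_{q,i}p_i^q$, with $p_i=0$ when all these weights vanish. This is a rule. Its loss at $u\in U$ is at most
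$$\sum_q\bar\phi_q(u)\,\|p^q(u)-u\|+2Qn/\tau\le b(u)+2Qn/\tau.\qquad∎$$

### B. Large fibers force joint shattering

**Lemma 4.** For all integers $m\ge0$, $K\ge1$ and every $\epsilon>0$, the following holds for all large enough $n$. Let $A_1,\dots,A_m$ be disjoint sets of coordinates, and let $Y\subseteq\{0,1\}^n$ be nonempty. Suppose that for each $j$, every $A_j$-fiber of $Y$ has more than $2^{\epsilon n}$ members. Then $Y$ shatters a set with $K$ coordinates in each $A_j$.

*Proof.* We use induction on $m$, for all $K$ at once. The case $m=0$ is trivial.

Choose $a\in(0,1/2]$ with $\mathrm{ent}(a)\le\epsilon$. By Sauer's lemma, every $A_m$-fiber shatters at least $an$ coordinates of $A_m$. Choose $K'$ so large that
$$(m-1)\,2^{-K'}\sum_{i<K}\binom{K'}i<(a/2)^K.\tag{8}$$
By induction, $Y$ shatters a set $T$ made of $K'$ coordinates from each of $A_1,\dots,A_{m-1}$.

For each pattern $y\in\{0,1\}^T$, choose a member of $Y$ with that pattern. All members of its $A_m$-fiber have pattern $y$ on $T$. This fiber shatters some $S_y\subseteq A_m$ with $|S_y|\ge an$.

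If $n\ge2K/a$, a uniformly random set of $K$ coordinates lies in $S_y$ with probability at least $(a/2)^K$. So some $K$-set $S\subseteq A_m$ lies in $S_y$ for all $y$ in a set $P$ of size at least $(a/2)^K2^{|T|}$.

By Pajor's lemma, $P$ shatters at least $|P|$ subsets of $T$. By (8), one of these subsets, $T'$, has at least $K$ coordinates in each of $A_1,\dots,A_{m-1}$. Then $Y$ shatters $T'\cup S$. ∎

### C. Approximating the hypotheses

We need the following covering fact. For each $r\in(0,1/4]$ there is $H\subseteq\{0,1\}^n$ with $\ln|H|\le D\ln^2(1/r)$, such that for all $u\in U$ and $v\in V$ some $h\in H$ satisfies
$$\#\{i:h_i\ne u_i=v_i\}\le rn.\tag{9}$$
Here $D\ge1$ depends only on $(G,F)$.

If $F$ has finite VC dimension, an ordinary Hamming cover of $V$ has this property [23]. In general we use the $\epsilon$-disambiguation theorem, as stated in [12, Sec. 2.1], where it is credited to a separate 2026 manuscript. It says the following. If a class in $\{0,1,*\}^n$ has VC dimension at most $d$, then there are at most $(1/r)^{Cd\log(1/r)}$ binary vectors such that each member of the class disagrees with one of them on at most $rn$ of its defined coordinates.

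We apply this to the agreement class of [11]. For $u\in U$ and $v\in V$, its member equals $u_i$ where $u_i=v_i$, and equals $*$ elsewhere. A set shattered by this class is shattered by both $U$ and $V$. So its VC dimension is at most $d$, and (9) follows.

**Lemma 5.** Let $r\in(0,1/4]$ and $N=\lceil\exp(D\ln^2(1/r))\rceil$. There are nonempty sets $H\subseteq\{0,1\}^n$ and $V_0\subseteq V$, each of size at most $N$, and a finite set $\mathcal R\subset\mathbb R^n$ containing $0$, with the following properties.

1. Every member of $\mathcal R$ has norm at most $11rn$, and $w(\mathcal R)\le\alpha\sqrt n$, where $\alpha=C\sqrt{Dr}\ln(1/r)$.
2. Put $W=(V_0+\mathcal R)\cap[0,1]^n$. Every $u\in U$ satisfies
$$\mathrm{dist}(u,W)\le\mathrm{dist}(u,V)\quad\text{or}\quad\mathrm{dist}(u,H)\le\mathrm{dist}(u,V)-rn .$$

*Proof.* Let $r_j=2^{-j}r$ for $j=0,\dots,j^*$, where $j^*$ is the first index with $r_{j^*}n<1$. Let $H_j$ be the cover (9) at scale $r_j$, and put $H=H_0$. For each $h\in H$ choose a nearest $v(h)\in V$. Let $V_0$ be the set of these choices.

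Let $\mathcal R_0$ contain $0$ and those vectors $h-v(h)$ that have norm at most $3rn$. For $j\ge1$, let $\mathcal R_j$ contain $0$ and the vectors
$$(h-h')\min\{1,\,8r_jn/\|h-h'\|\},\qquad h\in H_j,\ h'\in H_{j-1},\ h\ne h'.$$
Put $\mathcal R=\sum_j\mathcal R_j$. Its members have norm at most $3rn+8rn$. The vectors of $\mathcal R_j$ have entries in $[-1,1]$, so their squared Euclidean norms are at most $8r_jn$. By (2), $w(\mathcal R_j)\le C\sqrt{Dr_jn}\ln(1/r_j)$. Summing over $j$ proves property 1.

For property 2, let $v\in V$ be nearest to $u$. Let $h_j\in H_j$ satisfy (9) for $(u,v)$. Put $e_j=\|h_j-u\|-\|v-u\|$. Splitting the coordinates where $h_j\ne v$ according to whether $v_i=u_i$, we obtain
$$e_j\le r_jn,\qquad e_j\le2r_jn-\|h_j-v\|.\tag{10}$$
If $\|h_0-v\|>3rn$, then $e_0<-rn$, and the second alternative holds. Otherwise $h_0\in V_0+\mathcal R_0$.

In that case, let $t$ be the first index with $e_t\le0$. It exists because $e_{j^*}$ is an integer less than $1$. If $t=0$, then $h_0\in W$ gives the first alternative.

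Suppose $t\ge1$. For $j<t$, (10) gives $\|h_j-v\|\le2r_jn$. So for $1\le j<t$ we have $\|h_j-h_{j-1}\|\le6r_jn$, and this increment lies in $\mathcal R_j$. Let $\Delta=\|h_t-h_{t-1}\|$ and $\lambda=\min\{1,8r_tn/\Delta\}$. Then
$$z=(1-\lambda)h_{t-1}+\lambda h_t\in W .$$
The distance to $u$ is affine on $[0,1]^n$, so
$$\|z-u\|-\|v-u\|=(1-\lambda)e_{t-1}+\lambda e_t .$$
If $\lambda=1$, this is at most $0$. Otherwise $\Delta>8r_tn$ and $\|h_t-v\|\ge\Delta-4r_tn$. Then (10) gives $e_t\le6r_tn-\Delta\le-\Delta/4$. The last display is therefore at most $2r_tn-\lambda\Delta/4=0$. ∎

### D. The leave-one-out bound

**Lemma 6.** There is $n_0=n_0(G,F)$ such that for all $n\ge n_0$ and all points $x_1,\dots,x_n$, some rule has loss at most $\mathrm{dist}(u,V)+C\sqrt{sn}$ at every $u\in U$.

*Proof.* **Parameters.** Choose $r$ so small that $2\alpha+\sqrt{78r\ln N}\le1$, and apply Lemma 5. The vectors of $V_0$ partition the coordinates into at most $M=2^N$ *atoms* $A_j$, on each of which all these vectors are constant. Choose $\epsilon\in(0,r/8]$ with $M(\epsilon+\mathrm{ent}(\epsilon))\le r/2$, and put $\tau=\epsilon n$. The numbers $r,N,M,\epsilon$ depend only on $(G,F)$. We take $n$ large in terms of these numbers and $K$.

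**Hard and easy atoms.** Call a set $J$ of atom indices *rich* if $U$ shatters a set with $K$ coordinates in each $A_j$, $j\in J$.

For each $J$ that is not rich, run the following procedure, starting from $U$. While the current set has an $A_j$-fiber with $j\in J$ and at most $2^{\epsilon n}$ members, remove that fiber and add it to a set $U_{J,j}$. By Lemma 4, the procedure ends with the empty set. Each $A_j$-fiber is removed at most once, so all $A_j$-fibers of $U_{J,j}$ have at most $2^{\epsilon n}$ members.

Put $U_j=\bigcup_JU_{J,j}$ and $J(u)=\{j:u\notin U_j\}$. The set $J(u)$ is rich for every $u\in U$. Otherwise the procedure for $J(u)$ would have placed $u$ in $U_j$ for some $j\in J(u)$.

Let $U_j^\tau$ be the set of binary vectors within distance $\tau$ of $U_j$. It is a union of at most $2^{\mathrm{ent}(\epsilon)n}$ translates of $U_j$. So its $A_j$-fibers have at most $2^{M+\epsilon n+\mathrm{ent}(\epsilon)n}$ members. For large $n$, Lemma 3(2) gives a rule with
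$$\|p(u)-u\|_{A_j}\le rn/M\qquad\text{for all }u\in U_j^\tau.\tag{11}$$

We now cover $U$ by a bounded number of cells. For each cell we give a rule that works at every $u\in U$ within distance $\tau$ of it.

**The first cell.** Let
$$Y_0=\{u\in U:\mathrm{dist}(u,H)\le\mathrm{dist}(u,V)-rn/2\}.$$
Within distance $\tau$ of $Y_0$ we have $\mathrm{dist}(u,H)\le\mathrm{dist}(u,V)-rn/4$. For large $n$, (2) gives $w(H)\le\sqrt{2n\ln N}\le rn/4$. So Lemma 3(1), applied to $H$, gives loss at most $\mathrm{dist}(u,V)$.

**The other cells.** If $u\in U$ is within distance $\tau$ of $U\setminus Y_0$, the second alternative of Lemma 5 fails. Hence $\mathrm{dist}(u,W)\le\mathrm{dist}(u,V)$.

Split $U\setminus Y_0$ according to the value $J$ of $J(u)$. Fix such a $J$. Let $I=\bigcup_{j\in J}A_j$, and let $O$ be the remaining coordinates. We predict separately on $I$ and on $O$.

The class $V_0|_I$ has VC dimension at most $s$. Indeed, $s+1$ shattered coordinates would lie in distinct atoms of $J$. Since $J$ is rich and the vectors of $V_0\subseteq V$ are constant on atoms, these atoms would contain a block system of $s+1$ sets of size $K$. (Coordinates of a set shattered by $U$ correspond to distinct points.) This contradicts the choice of $K$. By (3) and Lemma 3(1), some rule on $I$ has loss at most
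$$\mathrm{dist}_I(u,W)+C\sqrt{sn}+\alpha\sqrt n.\tag{12}$$

To predict on $O$, cover the part with $J(u)=J$ by at most $N+1$ cells.

- One cell contains the vectors with $\mathrm{dist}_O(u,V_0)\ge13rn$. Within distance $\tau$ of this cell, $\mathrm{dist}_O(u,W)\ge13rn-\tau-11rn\ge rn$. Also $u\in U_j^\tau$ for every $j\notin J$. So the rules (11) have total loss at most $rn\le\mathrm{dist}_O(u,W)$ on $O$.

- For each $v_0\in V_0$, one cell contains the vectors with $\|u-v_0\|_O<13rn$. Within distance $\tau$ of this cell, $\|u-v_0\|_O\le14rn$. Since $v_0\in W$, a member of $W$ nearest to $u$ on $O$ lies in $V_1+\mathcal R$, where
$$V_1=\{v\in V_0:\|v-v_0\|_O\le39rn\}.$$
By (2), $w(V_1|_O)\le\sqrt{78rn\ln N}$. We apply Lemma 3(1) on $O$ to the set $(V_1+\mathcal R)\cap[0,1]^n$.

In either case, the loss on $O$ is at most
$$\mathrm{dist}_O(u,W)+\big(\alpha+\sqrt{78r\ln N}\big)\sqrt n.\tag{13}$$
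Add (12) and (13), and use $\mathrm{dist}_I(u,W)+\mathrm{dist}_O(u,W)\le\mathrm{dist}(u,W)$. The total loss is at most $\mathrm{dist}(u,V)+C\sqrt{sn}+\sqrt n$.

**Combining the cells.** There are $Q\le1+2^M(N+1)$ nonempty cells. Lemma 3(3) combines their rules at an additional cost of $2Q/\epsilon$, which is at most $\sqrt n$ for large $n$. Since $s\ge1$, the lemma follows. ∎

### E. From leave-one-out to PAC

Fix a rule from Lemma 6 for each tuple of points, and average over all reorderings of the tuple. The loss is affine in the prediction, so the bound is preserved. We obtain a $[0,1]$-valued predictor that ignores the order of its training examples.

Let $m=\lfloor n/3\rfloor\ge n_0$, and fix $f\in F$ and $L>0$. For $m\le t<2m$, let $h_t$ be this predictor trained on the first $t$ examples. Let $\xi_t\in[-1,1]$ be the loss of $h_t$ minus the loss of $f$ on example $t+1$.

Given the first $t$ examples, $\xi_t$ has mean $R_g(h_t)-R_g(f)$. Given the multiset of the first $t+1$ examples and all later examples, $\xi_t$ has mean at most $C\sqrt{s/m}$, by Lemma 6. Apply the Azuma–Hoeffding inequality once with $t$ increasing and once with $t$ decreasing. With probability at least $1-2e^{-L}$, the average $\bar h$ of the $h_t$ satisfies
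$$R_g(\bar h)\le R_g(f)+C\sqrt{s/m}+2\sqrt{2L/m}.$$

The level sets of $\bar h$ form a class of VC dimension at most one, and one of them has risk at most $R_g(\bar h)$. Run ERM over this class on $m$ fresh examples. By [4], this loses at most $C\sqrt{(1+L)/m}$ with probability at least $1-e^{-L}$. Therefore
$$\eta^*(n,\delta)\le3\exp(s-cn\delta^2)\qquad\text{for all }n\ge3n_0.\tag{14}$$
This gives $E(\delta)\ge c\delta^2$. It also gives the upper bound on $n^*$ in part 2 of Theorem 1, once $\delta$ is so small that this bound exceeds $3n_0$. ∎

## Appendix E. Lower Bounds

### A. Non-degenerate pairs

Take $x_0,x_1$ from Definition 3. Give $x_1$ mass $\delta'>\delta$, and give $x_0$ the rest. Under both labelings the optimal risk is zero. With probability $(1-\delta')^n$ the sample misses $x_1$, and it is then the same under both labelings. For one of them, the learner errs at $x_1$ with conditional probability at least $1/2$. Letting $\delta'\downarrow\delta$ gives
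$$\eta^*(n,\delta)\ge\tfrac12(1-\delta)^n .$$
This completes part 1 of Theorem 1.

### B. Imitating noise on blocks

We adapt the random labeling argument of [8]. Fix $n$, an integer $b$ with $1\le b\le s$, and $\gamma\in(0,1/2]$. Take a block system of $b$ sets of size $K$, and let $\mu$ be uniform on their union.

Draw $\sigma$ uniformly from $\{0,1\}^b$. Independently, give each point of $B_j$ the label $\sigma_j$ with probability $1/2+\gamma$, and the other label otherwise. Since $G$ shatters the union, some $g\in G$ has these labels. All $o(1)$ terms below refer to $K\to\infty$ and are uniform over learners.

Let $\hat\sigma_j$ be the majority value of $\hat h$ on $B_j$. Let $\zeta$ be the fraction of indices with $\hat\sigma_j\ne\sigma_j$. Given $\sigma$, the sample and the learner's random bits, the labels of the unsampled points are independent. By Chebyshev's inequality, with probability $1-o(1)$,
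$$R_g(\hat h)-R_g(f_\sigma)\ge2\gamma\,\mu(\hat h\ne f_\sigma)-o(1)\ge\gamma\zeta-o(1).\tag{15}$$

The sample points are distinct with probability $1-o(1)$. So, up to $o(1)$ in total variation, we may treat the examples as i.i.d. given $\sigma$, with independent label noise. For two values of $\sigma$ that differ in one coordinate, the Bhattacharyya coefficient of a single example is
$$\beta=1-\frac{1-\sqrt{1-4\gamma^2}}b\ge1-\frac{4\gamma^2}b .$$
By Le Cam's inequality, every test between these two values has average error at least $\beta^{2n}/4$. Hence
$$\mathbb E\zeta\ge\beta^{2n}/4-o(1).\tag{16}$$

First take $b=1$ and $\gamma>\delta$. Then $\zeta\in\{0,1\}$ and $\beta^2=1-4\gamma^2$. Combine (15) and (16), let $K\to\infty$, and then let $\gamma\downarrow\delta$. This gives
$$\eta^*(n,\delta)\ge\tfrac14(1-4\delta^2)^n\qquad\text{for }\delta<1/2.$$
Thus $E(\delta)\le-\ln(1-4\delta^2)$. It also follows that $n^*(\delta,\eta)\ge c\ln(1/\eta)/\delta^2$ for $\delta\le1/64$ and $\eta\le1/16$.

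Next take $\delta\le1/64$, $\gamma=32\delta$ and $n\le b/(16\gamma^2)$. Then $\beta^{2n}\ge1/2$, so $\mathbb E\zeta\ge1/8-o(1)$. Since $\zeta\le1$, we get $\Pr(\zeta>1/16)\ge1/15-o(1)$. By (15),
$$\eta^*(n,\delta)\ge1/15\qquad\text{whenever }n\le\frac{b}{2^{14}\delta^2}.$$
If $s<\infty$, taking $b=s$ completes part 2 of Theorem 1. If $s=\infty$, then $b$ is arbitrary, which proves part 3. ∎
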